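# A Short Proof and a Correction of the Branched-rollout Bound for Network Control

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-based control of a large network needs a bound on how local model errors distort the global return. Ma et al. gave such a bound for branched rollouts, weighting each agent's errors by the sizes of its neighborhoods. Here we prove a bound of this form by one counting argument, for systems with one-hop factorized dynamics and policies and with bounded local rewards. Our bound holds for every discount factor $\gamma\in(0,1)$ and is sharp to first order in the errors. It implies the published bound, and its extension to ξ-dependent systems, when rewards lie in $[0,r_{\max}]$, a $T$-step rollout contains $T$ actions, and $\gamma\ge 1/2$. The restriction on $\gamma$ is necessary, and the published bound also fails in general for signed rewards or for rollouts with one more action. The same locality argument gives the companion value and policy-gradient bounds for rewards in $[0,r_{\max}]$ and every $\gamma$.

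## Introduction

Learned local models can replace costly interaction with a network, provided that their errors can be controlled. Ma et al. [1], building on Du et al. [2], give two kinds of guarantee. Firstly, they bound the gap between the true return and the return of model rollouts. The branched-rollout bound (their Theorem 2, extended in their Corollary 1) underlies monotonic improvement, and we take it as their main theorem. Secondly, they bound the error of values and policy gradients computed from nearby agents (their Theorems 3 and 4).

Return bounds descend from the simulation lemma [3] and its factored version [4]. For a single agent, Janner et al. [5] propagate total variation bounds along the chain, separate the times before and after the branch, and sum the resulting series through an intermediate return. Ma et al. describe their theory as an extension of this analysis. Locality bounds descend from Qu, Wierman and Li [6, Lemmas 2 and 3], who use the finite speed of influence and the zero mean of the score function. Recent work treats locality by coupling [7] and by influence matrices [8]. Rashwan et al. [9] note that a reward is unaffected by the policies of sufficiently distant agents.

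Here we show that the return bound needs no recursion on distributions and no summation over reward times. The weight $\gamma^k|N_i^k|/n$ is the probability that a randomly chosen reward can depend on what agent $i$ did $k$ steps earlier. The bound is therefore an expected sum of local errors. The ingredients are standard: finite speed of influence [6], discounting as a geometric horizon [10], and the hybrid argument [11], which is related to subadditivity for Bayesian networks [12]. Our contributions are their combination, the resulting sharp constants, and counterexamples showing that the published bounds need restrictions. The proofs use no cited result.

## Counting Moves in a Backward Cone

Call an agent's action together with its next state a *move*. Let $N_i^k$ be the set of agents within $k$ hops of $i$, and let each local reward range over an interval of length $\Delta$. Suppose that the last $L$ moves of each agent, up to and including the rewarded one, use the model and the new policy. Earlier moves use the environment and the data-collecting policy. The argument has three steps.

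1. Pick one reward, with a uniform agent and a geometric time.
2. Simulate only the moves on which it depends. Agent $i$'s move $k$ steps earlier is among them with probability
$$w_{i,k}=\gamma^k|N_i^k|/n.$$
3. Charge each such move its model error $\varepsilon_{m_i}$ or its policy shift $\varepsilon_{\pi_i}$.

The return gap is then at most
$$B_L=\frac{\Delta}{1-\gamma}\sum_{i=1}^n\Big[\varepsilon_{m_i}\sum_{1\le k<L}w_{i,k}+\varepsilon_{\pi_i}\sum_{k\ge L}w_{i,k}\Big].\tag{1}$$
In this notation, the bound published for $T$-step rollouts [1, Theorem 2] is
$$C_T=\frac{2\gamma r_{\max}}{1-\gamma}\sum_{i=1}^n\Big[\varepsilon_{m_i}\sum_{0\le k<T}w_{i,k}+\varepsilon_{\pi_i}\sum_{k\ge T}w_{i,k}\Big].\tag{2}$$
Formal statements are in Methods, numbered as in [1]. The whole proof of (1) is Supplementary Section 1.

## Results

**Conventions.** The main text of [1] leaves two choices open in its return bounds.

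- Rewards may lie in $[0,r_{\max}]$, giving $\Delta=r_{\max}$, or in $[-r_{\max},r_{\max}]$, giving $\Delta=2r_{\max}$. Only the first makes Theorem 3 of [1] true.
- A $T$-step rollout may consist of $T$ tuples $(s,a,s',r)$, as stored by the algorithm of [1], giving $L=T$. It may instead consist of $T$ transitions and one further rewarded action, giving $L=T+1$, as in the analysis of [5] (see also [13]).

Our theorems cover all these choices.

**Comparison with the published bounds.** The middle column follows from the theorems in Methods. The last column is proved in Supplementary Section 4.

| Statement in [1] | Holds with its published constants if | Has a counterexample if |
|---|---|---|
| Theorem 1 | $\Delta\le2\gamma r_{\max}$ | $\Delta>2\gamma r_{\max}$ |
| Theorem 2, $L=T$ | $\Delta\le2\gamma r_{\max}$ | $\Delta>2\gamma r_{\max}$ |
| Theorem 2, $L=T+1$ | rewards depend on states only and $\Delta\le2r_{\max}$ | rewards may depend on actions |
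| Corollary 1 | the condition for Theorem 2 holds and $\Delta\le r_{\max}$ | Theorem 2 has one |
| Theorem 3 | $\Delta\le r_{\max}$ | $\Delta=2r_{\max}$ |
| Theorem 4 | $\Delta\le r_{\max}$, or $\Delta\le2r_{\max}$ with matched averaging (see Methods) | $\Delta=2r_{\max}$ with arbitrary averaging |

For $\Delta=r_{\max}$ and $L=T$, the published main theorem thus holds for all systems exactly when $\gamma\ge1/2$. In that range, (1) improves it by a factor of at least $2\gamma$. Under none of the four conventions does it hold without restriction.

## Discussion

One comparison of two finite experiments handles vanilla, branched and model-free returns. Since (1) is sharp to first order on every graph, smaller coefficients require further assumptions, such as weak interactions [8].

We know of no proof of the networked return bounds other than the one in the supplement of [1], which we were unable to examine. Our comparison of methods is therefore with the analysis in [5] that it extends, and our conventions are inferred from the main text of [1]. The gradient proof is a compressed form of the argument in [6], and we claim no new mechanism for it.

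## Methods

### Networked MDP

There are $n$ agents on an undirected graph, with $N_i^0=\{i\}$ and $N_i=N_i^1$. Agent $i$ has state $s_i$, action $a_i$ and reward $r_i(s_i,a_i)$, which takes values in an interval of length $\Delta$. Write $r=\frac1n\sum_ir_i$ and $r_i^t=r_i(s_i^t,a_i^t)$. All policies have the form $\pi(a|s)=\prod_i\pi_i(a_i|s_{N_i})$. Fix $\gamma\in(0,1)$ and an arbitrary law for $s^0$. The return under a transition kernel $p$ is
$$\eta^p[\pi]=\sum_{t\ge0}\gamma^t\,\mathbb E\,r(s^t,a^t).$$

### ξ-dependent Networked System

The following definitions are from [1], with the one-hop kernels used in its theorems.

**Definition 1.** *A kernel $p$ is an independent networked system (INS) if $p(s'|s,a)=\prod_ip_i(s_i'|s_{N_i},a_i)$.*

**Definition 2.** *A kernel $p$ is ξ-dependent if some INS $\bar p=\prod_ip_i$ satisfies $D_{TV}\big(p(\cdot|s,a),\bar p(\cdot|s,a)\big)\le\xi$ for all $s,a$.*

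The model $\hat p=\prod_i\hat p_i$ is an INS, and $\pi_D$ is the data-collecting policy. The local errors are
$$\varepsilon_{m_i}=\sup_{s_{N_i},a_i}D_{TV}(p_i,\hat p_i),\qquad\varepsilon_{\pi_i}=\sup_{s_{N_i}}D_{TV}(\pi_{D,i},\pi_i).$$

### Monotonic model-based improvement

The move $(i,u)$ consists of $a_i^u$ and $s_i^{u+1}$. For $L\in\{0,1,\dots,\infty\}$, define the branched return
$$\eta_L=\sum_{t\ge0}\gamma^t\,\mathbb E_t\,r(s^t,a^t).$$
Under $\mathbb E_t$, the moves at time $t-k$ follow $(\pi,\hat p)$ if $0\le k<L$, and follow $(\pi_D,p)$ if $k\ge L$. We call $k$ the *lag*. In particular, $\eta_0=\eta^p[\pi_D]$ and $\eta_\infty=\eta^{\hat p}[\pi]$.

**Theorem 1.** *If $p$ is an INS, then*
$$|\eta^p[\pi]-\eta^{\hat p}[\pi]|\le B_\infty,\qquad|\eta^p[\pi]-\eta^{\hat p}[\pi_D]|\le B_\infty+B_0.$$

When $\Delta\le2\gamma r_{\max}$, both right sides are termwise at most the published bound
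$$C^{\rm van}=\frac{2r_{\max}}{1-\gamma}\sum_i\Big[\frac{\varepsilon_{\pi_i}}n+\gamma(\varepsilon_{m_i}+2\varepsilon_{\pi_i})\sum_{k\ge0}w_{i,k}\Big].$$

**Theorem 2.** *If $p$ is an INS, then for every $L$,*
$$|\eta^p[\pi]-\eta_L|\le B_L.\tag{3}$$
*If in addition each $r_i$ depends only on $s_i$, then for every $T\ge0$,*
$$|\eta^p[\pi]-\eta_{T+1}|\le\frac{\Delta}{2r_{\max}}\,C_T.\tag{4}$$

**Remark 1.** Comparing (1) with (2) gives $B_T\le\frac{\Delta}{2\gamma r_{\max}}C_T$. For $\Delta=2r_{\max}$, the bound $B_{T+1}$ is exactly $C_T$ with $|N_i^k|$ replaced by $|N_i^{k+1}|$. The extra hop arises because the final action reads the neighbors' states.

### Incorporating Dependency Bias

**Corollary 1.** *If $p$ is ξ-dependent, the conclusions of Theorem 2 hold with $2\Delta\gamma\xi/(1-\gamma)^2$ added to their right sides.*

For $\Delta=r_{\max}$, this is the additional term published in [1].

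### Analysis of Policy Gradients Approximation

Fix $\pi$ and $\kappa\ge1$. Let $V_j(s)=\sum_t\gamma^t\,\mathbb E[r_j^t\mid s^0=s]$ and $V=\frac1n\sum_jV_j$. The extended value $\bar V_j(s)$ averages $V_j$ over the states outside $N_j^\kappa$, using any probability weights that depend only on $s_{N_j^\kappa}$. Following Eq. (4) of [1], put $\tilde V_i=\frac1n\sum_{j\in N_i^\kappa}\bar V_j$.

**Theorem 3.** *If $p$ is an INS, then $|V_j(s)-\bar V_j(s)|\le\Delta\gamma^\kappa/(1-\gamma)$ for all $j$ and $s$.*

Draw $s$ from any law, then $a\sim\pi(\cdot|s)$ and $s'\sim p(\cdot|s,a)$. Let $\psi=\nabla_{\theta_i}\log\pi_i(a_i|s_{N_i})$, with $\|\psi\|\le g_{\max}$. We assume the usual identity $\mathbb E[\psi\mid s]=0$, which is automatic for positive differentiable policies on finite action sets. Let
$$g_i=\mathbb E\big[\big(r(s,a)+\gamma V(s')-V(s)\big)\psi\big],$$
and define $\tilde g_i$ by replacing $V$ with $\tilde V_i$. Call the averaging *matched* if $\bar V_j(s')=\mathbb E[V_j(s')\mid s'_{N_j^\kappa}]$ for every $j$. This holds, for example, when a single stationary law supplies both $s$ and the conditional weights.

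**Theorem 4.** *If $p$ is an INS and $\nu=|N_i^\kappa|/n$, then*
$$\|g_i-\tilde g_i\|\le(1+\nu)\,\frac{\Delta}{2}\,\frac{\gamma^{\kappa+1}}{1-\gamma}\,g_{\max}.\tag{5}$$
*With matched averaging, the factor $1+\nu$ can be omitted.*

**Remark 2.** If $\Delta\le r_{\max}$, or if $|r_j|\le r_{\max}$ and the averaging is matched, the error is at most $\gamma^{\kappa+1}r_{\max}g_{\max}/(1-\gamma)$. This implies the published bound $\frac{\gamma^{\kappa-1}}{1-\gamma}[1-(1-\gamma^2)\nu]\,r_{\max}g_{\max}$, because its bracket is at least $\gamma^2$.

## Supplementary Information

### 1. Proof of the main bound (3)

**Lemma 1 (hybrid argument).** *Two experiments each draw $x_1,\dots,x_m$ in order. Suppose that, given any values of the earlier draws, their two laws for $x_l$ are within $\delta_l$ in total variation. If $F(x_1,\dots,x_m)$ takes values in an interval of length $\Delta$, its two expectations differ by at most $\Delta\sum_l\delta_l$.*

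*Proof.* Switch the draws from the first rule to the second, one at a time. When draw $l$ is switched, condition on the earlier draws. The same function $x_l\mapsto\mathbb E[F\mid x_1,\dots,x_l]$, of range at most $\Delta$, is integrated against two laws at distance at most $\delta_l$. The expectation therefore changes by at most $\Delta\delta_l$. ∎

*Proof of (3).* A move of agent $i$ reads only the current states in $N_i$. These come from the preceding moves of those agents, or from $s^0$. Hence no move in the cone
$$K(j,t)=\{(i,t-k):0\le k\le t,\ i\in N_j^k\}$$
reads a move outside it. We can therefore sample $r_j^t$ by drawing $s^0$ and then only the moves in $K(j,t)$, in time order, stopping after the action $a_j^t$.

Take $J$ uniform on the agents and, independently, $\tau\ge0$ with $\Pr(\tau\ge k)=\gamma^k$. Each of $\eta^p[\pi]$ and $\eta_L$ equals $\mathbb E[r_J^\tau]/(1-\gamma)$ in its own experiment. Given $(J,\tau)$, the two experiments treat agent $i$'s move at lag $k$ as follows.

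- If $k\ge L$, only the action rule differs, by at most $\delta_{i,k}=\varepsilon_{\pi_i}$.
- If $1\le k<L$, only the transition rule differs, by at most $\delta_{i,k}=\varepsilon_{m_i}$.
- If $k=0<L$, the action rules agree and no transition is drawn, so $\delta_{i,k}=0$.

This move is in the cone exactly when $\tau\ge k$ and $J\in N_i^k$, which has probability $w_{i,k}$. Apply Lemma 1 to the cone and average over $(J,\tau)$:
$$|\eta^p[\pi]-\eta_L|\le\frac{\Delta}{1-\gamma}\sum_{i,k}w_{i,k}\,\delta_{i,k}=B_L.\qquad∎$$

### 2. Proofs of the other return bounds

*Proof of (4).* The rewards at $\tau=0$ have the same law. Given $\tau\ge1$, which has probability $\gamma$, the variable $\tau-1$ has the original geometric law. The reward $r_J(s_J^\tau)$ is determined by the move $(J,\tau-1)$. Repeat the count for $K(J,\tau-1)$, now including the final transition. Measured from $\tau-1$, lags $0\le k<T$ cost $\varepsilon_{m_i}$ and lags $k\ge T$ cost $\varepsilon_{\pi_i}$. Multiplying by $\gamma\Delta/(1-\gamma)$ gives (4). ∎

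*Proof of Theorem 1.* The first bound is (3) with $L=\infty$. For the second, also apply (3) with $L=0$ in the environment $\hat p$, and add. ∎

*Proof of Corollary 1.* Replace $p$ by $\bar p$ in both experiments. Each uses at most $\tau$ joint transitions before the reward, and $\mathbb E\tau=\gamma/(1-\gamma)$. By Lemma 1 applied to the joint draws, each return changes by at most $\Delta\xi\gamma/(1-\gamma)^2$. Now apply Theorem 2 to $\bar p$. ∎

### 3. Proofs of Theorems 3 and 4

The cone $K(j,t)$ reads $s^0$ only on $N_j^{t+1}$. So the terms $t<\kappa$ of $V_j(s)$ depend only on $s_{N_j^\kappa}$. The sum of the remaining terms lies in a fixed interval of length $\lambda=\Delta\gamma^\kappa/(1-\gamma)$. Absorbing the midpoint of that interval into the first part gives
$$V_j(s)=H_j(s_{N_j^\kappa})+W_j(s),\qquad|W_j|\le\lambda/2.$$
Averaging leaves $H_j$ unchanged. Thus $V_j-\bar V_j=W_j-\bar W_j$, where $\bar W_j$ is the corresponding average of $W_j$. This has absolute value at most $\lambda$, which proves Theorem 3.

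Given $s$, the score $\psi$ has mean zero and is independent of the other agents' moves. It is therefore orthogonal to $V(s)-\tilde V_i(s)$, and to $H_j(s'_{N_j^\kappa})$ whenever $j\notin N_i^\kappa$. Hence
$$g_i-\tilde g_i=\frac\gamma n\,\mathbb E\Big[\psi\Big(\sum_{j\in N_i^\kappa}(W_j-\bar W_j)(s')+\sum_{j\notin N_i^\kappa}W_j(s')\Big)\Big].$$
Its norm is at most $\gamma g_{\max}\big(\nu\lambda+(1-\nu)\lambda/2\big)$, which is (5).

With matched averaging, $\bar W_j(s')$ is a conditional expectation of $W_j(s')$. Then $\mathbb E|W_j-\bar W_j|\le(\mathbb E\,W_j^2)^{1/2}\le\lambda/2$, and the norm is at most $\gamma g_{\max}\lambda/2$. ∎

### 4. Sharpness and counterexamples

**Proposition 1.** *Fix a graph, $\gamma$, $L$ and $\Delta>0$. For any prescribed local errors in $[0,\varepsilon]$, where $\varepsilon\le1$, some INS, model and pair of policies have these errors and satisfy*
$$|\eta^p[\pi]-\eta_L|\ge B_L-O(\varepsilon^2).$$
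*The implied constant depends only on $n$, $\gamma$ and $\Delta$.*

*Proof.* Use binary states and actions, starting from $s^0=0$. Let $\pi$ play $a_i=\max_{l\in N_i}s_l$, let $p$ set $s_i'=a_i$, and let $r_i=\Delta a_i$. Then $\eta^p[\pi]=0$.

Let $\pi_D$ agree with $\pi$, except that an independent coin forces $a_i=1$ with probability $\varepsilon_{\pi_i}$. Let $\hat p$ agree with $p$, except that an independent coin forces $s_i'=1$ with probability $\varepsilon_{m_i}$.

A one spreads one hop per step. So $a_j^t=1$ in the branched experiment exactly when one of the coins charged in Section 1 fires within $K(j,t)$. Let $\sigma_{j,t}\le n(t+1)\varepsilon$ be the sum of their probabilities. Then
$$\Pr(a_j^t=1)\ge1-e^{-\sigma_{j,t}}\ge\sigma_{j,t}-\sigma_{j,t}^2/2.$$
Average over $(J,\tau)$, using $\frac{\Delta}{1-\gamma}\mathbb E\,\sigma_{J,\tau}=B_L$ and $\mathbb E(\tau+1)^2<\infty$. ∎

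Adding a constant to all rewards leaves the gap unchanged, so this construction serves both reward conventions. It gives the first three counterexamples below.

**Theorem 1 of [1].** Take a star whose only error is a model error $\varepsilon$ at the hub. As $\varepsilon\to0$, the ratio of the gap to $C^{\rm van}$ tends to
$$\frac{\Delta}{2\gamma r_{\max}}\cdot\frac{\gamma}{\gamma+(1-\gamma)/n}.$$
If $\Delta>2\gamma r_{\max}$, this exceeds one for large $n$.

**Theorem 2 of [1], with $L=T$.** On any graph, take all $\varepsilon_{m_i}=0$ and all $\varepsilon_{\pi_i}=\varepsilon\to0$. The ratio of the gap to $C_T$ tends to $\Delta/(2\gamma r_{\max})$.

**Theorem 2 of [1], with $L=T+1$.** Take the same star and $T=1$. For every $t\ge1$, each agent plays one with probability exactly $\varepsilon$. Thus
$$|\eta^p[\pi]-\eta_2|=\frac{\Delta\gamma\varepsilon}{1-\gamma},\qquad C_1=\frac{2r_{\max}\gamma\varepsilon}{n(1-\gamma)}.$$
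The bound fails for every $\gamma$ once $n>2r_{\max}/\Delta$. Both counterexamples to Theorem 2 also apply to Corollary 1 of [1], with $\xi=0$.

**Theorems 3 and 4 of [1], with signed rewards.** Take a star with hub $i$, a marked leaf $\ell$, and $\kappa=1$. Each leaf keeps a fixed state in $\{\pm1\}$. The hub plays $a_i\in\{\pm1\}$ with probability proportional to $e^{\theta a_i}$. At $\theta=0$ we have $\psi=a_i$ and $g_{\max}=1$.

The hub passes from a start state to $(a_i,1)$, and from $(b,1)$ to the absorbing state $(bs_\ell,2)$. Each leaf plays $b$ when the hub is at $(b,2)$, and plays $0$ otherwise. Leaves earn $r_{\max}$ times their action, and the hub earns nothing.

Let $s$ have the hub at its start and $s_\ell=1$. For the $n-2$ unmarked leaves, let the averaging weights put $s_\ell=-1$. For these leaves,
$$V_j(s')-\bar V_j(s')=\frac{2a_ir_{\max}\gamma}{1-\gamma},$$
whose absolute value is twice the bound in Theorem 3 of [1]. The difference vanishes for $i$ and $\ell$. Hence
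$$g_i-\tilde g_i=\frac{2(n-2)}n\cdot\frac{\gamma^2r_{\max}}{1-\gamma}.$$
For $n\ge5$, this exceeds the published gradient bound $\gamma^2r_{\max}/(1-\gamma)$.
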